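# How slow paths leave typical fixed points of a chaotic neural network, and join them near the onset of chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed points of a chaotic recurrent network are the zeros of its kinetic energy, which serves as a quasi-potential. We ask whether one must cross states of high speed to get away from such a point. We consider the tanh network with independent Gaussian couplings of gain $g>1$, and a fixed point drawn from the zero-temperature Boltzmann measure of the quasi-potential. For every $g>1$ we prove that, with probability tending to one with the network size, a continuous path leads a macroscopic distance away from this point while the speed per neuron stays arbitrarily small. For $g$ sufficiently close to one, such a path reaches the origin. In that regime two independently drawn fixed points are nearly orthogonal, yet no extensive barrier separates them. The paths are built from a planar Brownian motion conditioned to land on the graph of the transfer function.

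## I. Introduction

Recurrent networks are often analyzed through their fixed points and their slow points, the states where the velocity nearly vanishes [1]. The standard test case is the random network of Ref. [2], which is chaotic for gain $g>1$. Its fixed points were counted on average in Refs. [3,4], and the count has recently been made rigorous [5]. Qiu and Huang [6] proposed the kinetic energy as a quasi-potential for this network. Wang and Huang [7] drew a reference fixed point from the resulting zero-temperature measure and computed, by replicas, the entropy of slow points at a given distance from it. Their first version finds that slow points keep away from the reference. The revised version finds a finite entropy down to zero distance.

Neither a count nor a local entropy tells us whether these slow points can be *reached* from the reference through other slow points. Analogies do not settle the matter. Typical solutions of binary perceptrons are isolated [8,9], and the deep minima of certain spherical spin glasses lie in separate components of the low-energy set [10]. Connectivity in random constraint problems has also been studied by non-rigorous methods [11–13]. Our problem has as many equations as unknowns, so its exact solutions are isolated points. Their Jacobians have soft directions [7], but along a straight line the speed grows quadratically with the distance.

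Here we prove that the reference lies in a curved, flat valley of macroscopic extent for every $g>1$ (Theorem 1). For $g$ close to one, a single valley contains the origin and almost all of the Boltzmann weight (Theorem 2). We know of no earlier connectivity result for the slow points of this network.

The proof borrows planting [14] and small subgraph conditioning [15], which were combined for the perceptron in Ref. [9]. It also borrows the description of incremental algorithms by stochastic control [16]. Such algorithms were applied to random equations in Ref. [17], and our conditioned Brownian motion is a form of stochastic localization [18]. The new step is to produce a continuous family of outputs that starts at a prescribed typical solution.

## II. Model

The dynamics are $\dot{\mathbf x}=-\mathbf x+J\tanh\mathbf x$ in $\mathbb R^N$, with independent $J_{ij}\sim\mathcal N(0,g^2/N)$ and $g>1$. We keep the diagonal couplings, as in Refs. [4,5] and in the replica calculation of Ref. [7].

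Let $G$ be a standard Gaussian, and let $\Delta$ be the positive solution of $\Delta=g^2\,\mathbb E\tanh^2(\sqrt\Delta G)$. It tends to zero as $g\downarrow1$. We measure currents in units of $\sqrt\Delta$, so that the velocity is

$$F(\mathbf x)=-\mathbf x+Wf(\mathbf x),\qquad W=J/g,\qquad f(z)=\frac{g}{\sqrt\Delta}\tanh(\sqrt\Delta z).$$

The matrix $W$ is Ginibre, that is, its entries are independent $\mathcal N(0,1/N)$. We have $\mathbb Ef(G)^2=1$. Since $f$ is odd, increasing and nonlinear, its Hermite expansion gives

$$\mu:=\mathbb Ef'(G)\in(0,1),\qquad \chi:=\mathbb Ef'(G)^2>1 .$$

We write $\|\mathbf x\|_N=|\mathbf x|/\sqrt N$, and $\|\cdot\|$ for $L^2$ and operator norms. The *slow set* is

$$\mathcal S_\varepsilon=\{\mathbf x:\|F(\mathbf x)\|_N<\varepsilon\}.$$

The abbreviation w.h.p. means with probability tending to one as $N\to\infty$, at fixed $g$ and $\varepsilon$.

## III. Quasi-potential and planted reference

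The quasi-potential is $E=\frac12|F|^2$, and its normalized partition function is $Z_T=(2\pi T)^{-N/2}\int e^{-E/T}d\mathbf x$. Almost surely the fixed points are nondegenerate and finite in number (see Ref. [5], Sec. 2). As $T\to0$, the Boltzmann measure therefore converges to the measure

$$p(\mathbf x)=\frac{1}{Z_0\,|\det F'(\mathbf x)|}$$

on the fixed points. A *reference* is a sample from $p$, as in Ref. [7].

We compare it with a *planted pair* $(\mathbf x,W)$. Take a standard Gaussian vector $\mathbf G$ and set $\mathbf x=\sigma\mathbf G$, where $\sigma>0$ solves $\sigma=\|f(\sigma\mathbf G)\|_N$. This root is unique, exists w.h.p., and tends to one. If it does not exist, take $\sigma=1$. With an independent Ginibre matrix $W'$, set

$$W=W'+\frac{(\mathbf x-W'f(\mathbf x))\,f(\mathbf x)^{\top}}{|f(\mathbf x)|^2}.\tag{1}$$

**Proposition 1.** *Let $g>1$. Any property of $(\mathbf x,W)$ that holds w.h.p. for the planted pair holds w.h.p. for a Ginibre matrix and its reference. Two independent references satisfy $\|\mathbf x-\mathbf x'\|_N^2\to2$ in probability.*

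The proof is in Appendix A.

## IV. Single-neuron designs of slow points

### A. Admissible designs

Let $x$ be a standard Gaussian and $B=(B^1,B^2)$ an independent planar Brownian motion on $[0,1]$. They generate a filtration $\mathcal F_t$ with $\mathcal F_0=\sigma(x)$. Write $h_t=\mathbb E[h\mid\mathcal F_t]$ and $B^j(v)=\int_0^1 v\,dB^j$. We say that $v\in L^2[0,1]$ *dominates* a random variable $h$ if

$$\|h\|^2\le\int_0^1v^2\qquad\text{and}\qquad\|h-h_t\|^2\le\int_t^1v^2\quad\text{for all }t .$$

A *design* is a pair $(y,a)\in L^2(\mathcal F_1)\times L^2[0,1]$. It determines

$$\vartheta=\mathbb E[f(y)f(x)],\qquad \rho=f(y)-\vartheta f(x),\qquad u=y-\vartheta x-B^1(a),$$

and a function $b\in L^2[0,1]$ through $\langle b,v\rangle=\mathbb E[\rho B^2(v)]$. The design is *admissible* if $a$ dominates $\rho$, $\|a\|=\|\rho\|$, and $b$ dominates $u$.

Here $x$ and $y$ represent the current of one neuron at the reference and at a slow point. The two Brownian coordinates represent multiplications by $W$ and $W^\top$. Domination ensures that each Gaussian increment can be generated before it is used.

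**Proposition 2.** *Consider an $L^2$-continuous path of admissible designs indexed by a compact interval, and let $\varepsilon>0$. For the planted pair, w.h.p. $\mathcal S_\varepsilon$ contains a path at each end of which $\|\mathbf y-\mathbf x\|_N$ and $\|\mathbf y\|_N$ are within $\varepsilon$ of the corresponding values of $\|y-x\|$ and $\|y\|$.*

The proof is in Appendix B.

### B. Brownian motion conditioned on the transfer curve

Fix $\theta\in[0,1]$ and $S,\lambda>0$. Define a plane curve and, for $\xi\in\mathbb R^2$, a probability measure on it by

$$\gamma(z)=(z,\sqrt\lambda f(z)),\qquad \nu_{\xi,s}(dz)\propto e^{-|\gamma(z)-\xi|^2/2s}\,|\gamma'(z)|\,dz .$$

Put $\Xi_0=\theta\gamma(x)$ and draw $y\sim\nu_{\Xi_0,S}$. Let $\Xi_t$ be a Brownian bridge of variance rate $S$ from $\Xi_0$ to $\gamma(y)$. Throughout,

$$\tau=1-t,\qquad s=S\tau .$$

By Bayes' rule, the law of $y$ given the past is $\nu_{\Xi_t,s}$. Let $m_t$ and $sA_t$ be the mean and covariance matrix of $\gamma$ under this law. The gradient of the mean with respect to $\xi$ is $A_t$. The innovation representation and Itô's formula therefore give

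$$d\Xi_t=\frac{m_t-\Xi_t}{\tau}\,dt+\sqrt S\,dB_t,\qquad dm_t=\sqrt S\,A_t\,dB_t,\qquad m_1=\gamma(y),\tag{2}$$

with $B$ independent of $x$.

For $t<1$ the drift is smooth and has linear growth. Thus $\Xi_t$ is a functional of $(x,B)$ that depends continuously on the parameters. Since $\|y-\Xi^1_t\|^2=O(\tau)$, the same holds for $y$ in $L^2$.

Define the following functions of $\tau$:

$$P=\frac{\mathbb E[A_{12}^2+A_{22}^2]}{\lambda},\qquad D=\mathbb E\operatorname{tr}A-1,\qquad \alpha=\Big(P+\frac{3\tau^2\|\rho_0\|^2}{S}\Big)^{1/2},$$

$$\Gamma=(\mathbb E\operatorname{tr}A)^2-\mathbb E\operatorname{tr}A^2=2\,\mathbb E\det A-\operatorname{Var}(\operatorname{tr}A).$$

The *offset* is $\mathcal O=\mathbb E|m_0-\vartheta\gamma(x)|^2=\|u_0\|^2+\lambda\|\rho_0\|^2$.

**Lemma 1.** *The design $(y,\sqrt S\alpha)$ is admissible if, for all $\tau\in(0,1]$,*

$$\Gamma\ \ge\ (\alpha-1-D)^2+\frac{3\tau^2\mathcal O}{S}.\tag{3}$$

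*Proof.* By Eq. (2), $\|\rho-\rho_t\|^2=S\int_0^\tau P$. Hence $a=\sqrt S\alpha$ dominates $\rho$, and $\|a\|=\|\rho\|$. Also $b=\sqrt{S/\lambda}\;\mathbb EA_{22}$, and $u_t$ has variance rate $S\,\mathbb E[(A_{11}-\alpha)^2+A_{12}^2]$. The inequality $(\mathbb EA_{22})^2/\lambda\ge2\alpha\,\mathbb EA_{22}-\lambda\alpha^2$ gives

$$\mathbb E[(A_{11}-\alpha)^2+A_{12}^2]-\frac{b^2}{S}\le-\Gamma+(\alpha-1-D)^2+\frac{3\tau^2\lambda\|\rho_0\|^2}{S}\le-\frac{3\tau^2\|u_0\|^2}{S}.$$

Integrating shows that $b$ dominates $u$. ∎

### C. Nearly straight curves

The next lemma, proved in Appendix C, supplies the estimates needed for Eq. (3). "Divisible" means that the quotient is smooth. A smooth function that vanishes on several coordinate hyperplanes is divisible by the product of those coordinates. This is how pointwise expansions below become uniform ones.

**Lemma 2.**

(i) *The quantities $P,D,\Gamma$, and the $L^2$-valued quantities $\mathbb E[y\mid x]$ and $\mathbb E[f(y)\mid x]$, are smooth in $(\theta,S,\lambda,\Delta,\tau)$, including at $\lambda=0$, $\Delta=0$ and $\tau=0,1$. They remain smooth at $S=0$ along families in which $\theta=0$ or $(1-\theta)/S$ is smooth.*

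(ii) *$D$ and $P(\tau)-P(0)$ are divisible by $S\tau$, and $\Gamma$ is divisible by $S\tau^2$. Moreover,*

$$P(0)=\mathbb E\,\frac{f'(y)^2}{1+\lambda f'(y)^2}.$$

(iii) *Suppose that in some Cartesian frame the curve is the graph of $\kappa H+o(\kappa)$ as $\kappa\to0$. Here $H$ is a polynomial of degree at most three, and the remainder and its derivative are bounded by $o(\kappa)$ times a polynomial. Suppose also that $\Xi_0$ tends to a point of the first axis. Then $\Xi_t$ tends in law to $(\omega,n)$, where $\omega$ is a Brownian motion of rate $S$ and $n\sim\mathcal N(0,s(1-\tau))$ is independent of it. In this frame,*

$$\operatorname{tr}A=1+\kappa nH''(\omega)+o(\kappa),\quad A_{12}=\kappa\big(H'(\omega)+\tfrac s2H'''\big)+o(\kappa),\quad A_{22}=O(\kappa^2),\tag{4}$$

$$\Gamma=\kappa^2\Big(s\tau\,\mathbb EH''(\omega)^2+\tfrac13s^2H'''^{\,2}\Big)+o(\kappa^2).\tag{5}$$

In each application we choose $\lambda$ so that $P(0)=1$.

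## V. Results

### A. A flat valley passes through the reference at every gain above one

**Theorem 1.** *For every $g>1$ there is $d_0>0$ with the following property. For every $\varepsilon>0$, w.h.p. the reference $\mathbf x$ is joined inside $\mathcal S_\varepsilon$ to a point $\mathbf y$ with $\|\mathbf y-\mathbf x\|_N\ge d_0$. The same holds with the origin in place of the reference.*

The distance $d_0$ does not depend on $\varepsilon$. In particular, $\min\{E(\mathbf y)/N:\|\mathbf y-\mathbf x\|_N=d\}\to0$ in probability, uniformly in $d\le d_0$. No zone free of slow points surrounds the reference.

*Proof.* Since $\chi>1$, the equation $\mathbb E[f'(x)^2/(1+\lambda f'(x)^2)]=1$ has a unique root $\lambda_*>0$. Put $w=1+\lambda_*f'^2$ and $\psi=f-xf'$, all evaluated at $x$. At $\lambda=\lambda_*$, the unit normal $\mathbf n$ and the curvature $k$ of $\gamma$ satisfy

$$\mathbf n=\frac{(-\sqrt{\lambda_*}f',\,1)}{\sqrt w},\qquad k=\frac{\sqrt{\lambda_*}f''}{w^{3/2}},\qquad\gamma\cdot\mathbf n=\frac{\sqrt{\lambda_*}\,\psi}{\sqrt w}.$$

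For small $S$ take

$$\theta=1-\frac{cS}2,\qquad c=-\frac{\mathbb E[ff''/w^2]}{\mathbb E[f\psi/w]}>0 .$$

The implicit function theorem gives a smooth $\lambda(S)\to\lambda_*$ with $P(0)=1$.

*The left side of Eq. (3).* Condition on $x$ and measure lengths in units of $\sqrt S$, which does not change $A$. In the tangent frame at $\gamma(x)$, Lemma 2(iii) applies with $\kappa=\sqrt S$, $H(z)=kz^2/2$ and unit variance rate. Together with Lemma 2(ii), it gives

$$\Gamma=S\tau^2\,(\mathbb Ek^2+o(1))\quad\text{uniformly in }\tau.\tag{6}$$

*The offset.* In the same units, $\Xi_0$ is within $O(\sqrt S)$ of $\gamma(x)$. Under $\nu_{\Xi_0,S}$, the tangential coordinate is therefore a unit Gaussian centered at that of $\Xi_0$, up to a tilt of order $S$. Back in the original units,

$$m_0-\theta\gamma(x)=\frac S2\,(k+c\,\gamma\cdot\mathbf n)\,\mathbf n+o(S)\quad\text{in }L^2 .$$

By the choice of $c$, the second coordinate of the leading term is orthogonal to $f(x)$. Hence $\vartheta=\theta+o(S)$, and

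$$\frac{4\mathcal O}{S^2}\to\mathbb E(k+c\,\gamma\cdot\mathbf n)^2=\mathbb Ek^2+\lambda_*c\,\Big(c\,\mathbb E\frac{\psi^2}{w}+2\,\mathbb E\frac{f''\psi}{w^2}\Big).$$

We claim that the last bracket is nonpositive. With $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[\,\cdot\,/w]$, the claim follows from

$$\frac{2\,\mathbb E[-f''\psi/w^2]}{\mathbb E[-f''f/w^2]}\ \ge\ \frac{2\,\tilde{\mathbb E}[-f''\psi]}{\tilde{\mathbb E}[-f''f]}\ \ge\ \frac{\tilde{\mathbb E}[\psi^2]}{\tilde{\mathbb E}[f\psi]}=:\bar Y .\tag{7}$$

The ratio $Y=\psi/f=1-2\sqrt\Delta x/\sinh(2\sqrt\Delta x)$ lies in $[0,1)$. Both $Y$ and $1/w$ increase with $|x|$. The first inequality in Eq. (7) is thus Chebyshev's association inequality for the nonnegative weight $-f''f/w$.

For the second inequality, the density $e^{-x^2/2}/w$ has logarithmic derivative $-xK(x)$. Since $f''=-2\Delta ff'/g$,

$$K=1-\frac{4\Delta}{g}\,\frac fx\Big(1-\frac1w\Big),$$

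which also increases with $|x|$. Use $-f''=\psi'/x$ and $(f/x)'=-\psi/x^2$, and integrate by parts. With $M=\tilde{\mathbb E}[\psi^2/x^2]$, this gives

$$2\,\tilde{\mathbb E}[-f''\psi]=M+\tilde{\mathbb E}[K\psi^2],\qquad\tilde{\mathbb E}[-f''f]=M+\tilde{\mathbb E}[Kf\psi].$$

Chebyshev's inequality gives $\tilde{\mathbb E}[K\psi^2]\ge\bar Y\,\tilde{\mathbb E}[Kf\psi]$, and $M\ge\bar YM$. This proves Eq. (7). Consequently,

$$\frac{3\tau^2\mathcal O}{S}\le S\tau^2\Big(\frac34\,\mathbb Ek^2+o(1)\Big).\tag{8}$$

*The path.* Lemma 2(ii) and $\|\rho_0\|=O(S)$ give $(\alpha-1-D)^2=O(S^2\tau^2)$. By Eqs. (6) and (8), condition (3) holds for all $S$ in some interval $(0,S_0]$.

The distance $\|y-x\|$ is positive for $S>0$ and tends to zero with $S$. Let $d_0$ be half its value at $S_0$. Apply Proposition 2 on $[S_1,S_0]$, with $S_1$ and the tolerance sufficiently small. W.h.p. $F$ is $(1+3g)$-Lipschitz, so a straight segment inside $\mathcal S_\varepsilon$ joins the near end of the path to $\mathbf x$. Proposition 1 transfers the conclusion to the reference.

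*The origin.* Take $\theta=0$ and small $S$. Choose $\lambda(S)\to1-g^{-2}$ with $P(0)=1$. By symmetry, $\mathcal O=0$. In units of $\sqrt S$, Lemma 2(iii) applies with $\kappa=S$ and $H(z)=k'z^3/6$, where $k'\ne0$ because $f'''(0)\ne0$. Here $\mathbb E\omega^2=1-\tau$, so

$$\Gamma=S^2\tau^2k'^2\big(\tfrac43-\tau+o(1)\big).$$

By Eq. (4), $A$ is deterministic at order zero, and the mean of its order-$S$ term does not depend on $\tau$. Therefore $D$ and $P-1$ are $O(S^2\tau)$, and Eq. (3) holds for small $S$. We conclude as before, decreasing $d_0$ if necessary. ∎

### B. Near the onset of chaos the valleys merge

**Theorem 2.** *There is $g_0>1$ such that, for $1<g<g_0$ and every $\varepsilon>0$, w.h.p. the reference is joined to the origin inside $\mathcal S_\varepsilon$. Hence w.h.p. two independent references are joined to each other inside $\mathcal S_\varepsilon$.*

*Proof.* Write $f(z)=\mu z+\delta h(z)$ with $\delta=\sqrt{1-\mu^2}$, so that $\|h(x)\|=1$ and $\mathbb Eh'(x)=0$. Expanding tanh shows that $\delta=\sqrt{2/3}\,\Delta+O(\Delta^2)$ is a smooth coordinate near $\Delta=0$. It also shows that $h$ depends smoothly on $\delta$, with limit

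$$H(z)=-\frac{z^3-3z}{\sqrt6}.$$

We follow two consecutive arcs of parameters:

- Arc I: $S=(1-\theta^2)(1-\sqrt{2/3}\,\delta)$, with $\theta$ decreasing from $1$ to $0$.
- Arc II: $\theta=0$, with $S$ decreasing from $1-\sqrt{2/3}\,\delta$ to $0$.

At the start $y\to x$, and at the end $y\to0$. As in Theorem 1, it suffices to verify Eq. (3) on both arcs. Put $Q=\theta^2+S\le1$. All error terms below are uniform along the arcs and in $\tau$.

At first we treat $\lambda$ and $\delta$ as independent small parameters. At $\delta=0$ the curve is a line through $\Xi_0$, the matrix $A$ is the projection on that line, and $m_0=\Xi_0$. At $\lambda=0$ we have $y=\theta x+\sqrt SG$ and $D=\Gamma=0$. In that case Gaussian integration by parts gives $P=\mathbb E\big[\mathbb E[f'(y)\mid\omega]^2\big]$, where $\omega=\Xi^1_t$ has variance $Q-s$.

*The choice of $\lambda$.* At $\delta=0$ we have $P(0)=1/(1+\lambda)$. The equation $P(0)=1$ therefore has a smooth solution $\lambda$ that tends to zero with $\delta$. Since $f'$ decreases with $|z|$,

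$$\lambda=(1+o(1))\big(\mathbb Ef'(\sqrt QG)^2-1\big)\ge(1+o(1))(\chi-1)=(2+o(1))\,\delta^2.\tag{9}$$

*The left side of Eq. (3).* Since $\det A=O(\delta^2)$ and $\operatorname{tr}A-1=O(\delta)$, the function $\Gamma$ is divisible by $\lambda\delta^2S\tau^2$. On arc II it is divisible by one more factor $S$, because the curvature vanishes at the origin. Lemma 2(iii), with $\kappa=\sqrt\lambda\,\delta$ and the line of slope $\sqrt\lambda\,\mu$ as axis, identifies the quotient at $\lambda=\delta=0$:

$$\frac{\Gamma}{\lambda\delta^2S\tau^2}=6\theta^2+2S(4-3\tau)+o(Q).\tag{10}$$

*The offset.* It vanishes on arc II. On arc I, divisibility gives

$$\mathbb E[y\mid x]=\theta x+O(\lambda\delta S),\qquad\mathbb E[f(y)\mid x]=\theta f(x)+\delta r+O(\lambda\delta S),$$

where $r=\mathbb E[h(\theta x+\sqrt SG)\mid x]-\theta h(x)$. The quotient $r/S$ is smooth, and $r=(\theta^3-\theta)H(x)$ at $\delta=0$. Thus $r=-S(\theta h(x)+o(1))$. Its component along $x$ is known more precisely:

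$$\mathbb E[rx]=\theta\,\mathbb Eh'(\sqrt QG)=\theta\sqrt{3/2}\,(1-Q)(1+o(1))=\theta\delta S\,(1+o(1)).$$

The two leading terms therefore cancel in

$$\vartheta-\theta=\delta\mu\,\mathbb E[rx]+\delta^2\,\mathbb E[rh(x)]+O(\lambda\delta S)=o(\delta^2S)+O(\lambda\delta S).$$

Using Eq. (9), we obtain on both arcs

$$\|u_0\|^2=\lambda\delta^2S^2\,o(Q),\qquad\|\rho_0\|^2=\delta^2S^2(\theta^2+o(Q)).\tag{11}$$

*The remaining term.* Divisibility gives $D=O(\lambda\delta s)$. It also shows that $P(0)-P(\tau)$ differs by $O(\lambda\delta s)$ from its value at $\lambda=0$, which is

$$\delta^2\,\mathbb E\operatorname{Var}(h'(y)\mid\omega)=3\delta^2s\,(2Q-s+o(1)).$$

Since $s+\tau\theta^2=\tau Q$, it follows that

$$\alpha^2-1=-3\delta^2s\,\big(Q(2-\tau)+o(1)\big)+O(\lambda\delta s).$$

Use Eqs. (9) and (11), together with $Q\le1$ and $(2-\tau)^2\le4-3\tau$. The right side of Eq. (3), divided by $\lambda\delta^2S\tau^2$, is then at most

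$$3\theta^2+\tfrac98S(4-3\tau)+o(Q).$$

Equation (10) exceeds this by at least $\frac78Q-o(Q)$, which is positive for small $\delta$. ∎

## VI. Concluding remarks

A Boltzmann-typical fixed point is an isolated zero of the kinetic energy, but it is not isolated at the scale of energy per neuron. The valley comes from the curvature of the transfer function: the margin $\mathbb Ek^2$ in Eq. (6) exceeds the cost in Eq. (8) at every $g>1$. The paths are curves in phase space, and we make no claim that trajectories follow them.

We have not computed $g_0$, and we do not know whether the valleys merge at all gains. Equation (3) gives a sufficient criterion in terms of low-dimensional integrals, which could be tested at larger $g$. It also remains open whether the theorems hold for a uniformly chosen fixed point.

## Appendix A: Proof of Proposition 1

### 1. Two moments

Fix $T=N^{-22}$. For $n=1,2$ and $X\in\mathbb R^{N\times n}$, put $\Sigma_T(X)=TI+f(X)^\top f(X)/N$. Let $\mathcal N_\Sigma$ be the density of $N$ independent rows with law $\mathcal N(0,\Sigma)$. Averaging over $W$ gives

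$$\mathbb EZ_T^n=\int\mathcal N_{\Sigma_T(X)}(X)\,dX.\tag{A1}$$

We treat at the same time the case $n=1$, $T=0$, restricted to $|\mathbf x|\ge N^{-5}$. By the Kac–Rice formula with weights [19], in which our weight cancels the determinant,

$$\mathbb E\sum_{\mathbf x\ne0:\,F(\mathbf x)=0}\frac{\Phi(\mathbf x,W)}{|\det F'(\mathbf x)|}=\int\mathbb E[\Phi\mid F(\mathbf x)=0]\;\mathcal N_{\Sigma_0(\mathbf x)}(\mathbf x)\,d\mathbf x\tag{A2}$$

for $\Phi\ge0$. The conditional law of $W$ is given by Eq. (1).

Let $\Psi(\Sigma)$ be the mean of $\Sigma_0(X)$ under $\mathcal N_\Sigma$. Since $f(z)/z$ decreases with $|z|$, a fixed point of $\Psi$ has diagonal entries in $\{0,1\}$. If both equal one, the off-diagonal entry is mapped by a nonlinear odd power series with nonnegative coefficients summing to one, so it is $0$ or $\pm1$. Thus $I$ is the only nonsingular fixed point.

Call $X$ *regular* if $\|X^\top X/N-I\|\le\eta$, and the map $R\mapsto\Sigma_0(XR)$ is within $\eta$ of $R\mapsto\Psi(R^\top R)$ in $C^1(\{\|R\|\le2\})$. We show that irregular $X$ contribute $o(1)$ to the integrals, for every $\eta>0$.

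There is a list of $N^{O(1)}$ matrices such that each $X$ under consideration satisfies

$$\Sigma_T(X)\le\Sigma\le(1+1/N)\,\Sigma_T(X)\tag{A3}$$

for some $\Sigma$ in the list. In that case $\mathcal N_{\Sigma_T(X)}(X)\le e\,\mathcal N_\Sigma(X)$. It suffices to show that, under $\mathcal N_\Sigma$, an irregular $X$ satisfying Eq. (A3) has exponentially small probability, uniformly in $\Sigma$. There are three cases.

- Away from the fixed points of $\Psi$, Hoeffding's inequality excludes Eq. (A3).
- Near $I$, Bernstein's inequality on a finite net of matrices $R$ excludes irregularity. The net suffices because second derivatives in $R$ are $O(|X|^2/N)$.
- Near a singular fixed point, the entries of one column have the form $\theta x_1+\sigma G$ with $\sigma$ small. Either $\theta=0$, or $\theta$ is near $\pm1$ and $x_1$ is the entry of the other column, with variance near one.

In the third case, Eq. (A3) forces the empirical mean of $\zeta^2$ to be at most one, where

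$$\zeta=\frac{f(\theta x_1+\sigma G)-\theta f(x_1)}{\sigma}=\frac{f(\theta x_1)-\theta f(x_1)}{\sigma}+f'(\theta x_1)G+O(\sigma G^2).$$

Adding a constant to a centered Gaussian increases its modulus stochastically. Since $g^2>1$ and $\chi>1$, the mean of $\min(\zeta^2,C)$ exceeds one by a fixed amount when $C$ is large and the neighborhood is small. Hoeffding's inequality applies again.

Now let $\eta\to0$ sufficiently slowly. For regular $X$, put $\mathbf G=X\Sigma_T(X)^{-1/2}$. Then $\Sigma_T(X)$ is a fixed point of $\Psi_{\mathbf G}(\Sigma)=\Sigma_T(\mathbf G\Sigma^{1/2})$, and this map is $C^1$-close to $\Psi$ near $I$. The derivative $\Psi'(I)$ has eigenvalue $\mathbb E[Gf(G)f'(G)]<1$ for each diagonal entry, and $\mu^2<1$ for the off-diagonal entry. Hence $\Psi_{\mathbf G}$ has only one fixed point near $I$.

It follows that $X\mapsto\mathbf G$ is injective on regular $X$. By the law of large numbers and the inverse function theorem, its image has Gaussian measure $1-o(1)$. The change of variables is

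$$\mathcal N_{\Sigma_T(X)}(X)\,dX=\frac{\mathcal N_I(\mathbf G)\,d\mathbf G}{|\det(I-\Psi_{\mathbf G}')|},$$

as one sees by inserting $\int d\Sigma\,\delta(\Sigma-\Sigma_T(X))$ and rescaling $X$ at fixed $\Sigma$. With $z_*=(1-\mathbb E[Gf(G)f'(G)])^{-1}$, we conclude that

$$\mathbb EZ_T\to z_*,\qquad\mathbb EZ_T^2\to\frac{z_*^2}{1-\mu^2}.\tag{A4}$$

Likewise, the measure in Eq. (A2), restricted to $|\mathbf x|\ge N^{-5}$, is within $o(1)$ in total variation of $z_*$ times the planted law.

### 2. Zero-temperature limit

Call a fixed point *tame* if $\|W\|\le3$ and $\|F'(\mathbf x)^{-1}\|\le N^4$. We check that the planted point is tame w.h.p.

First, $\|W\|\le\sqrt5+o(1)$. Next, $F'=M\Lambda$, where $\Lambda=\operatorname{diag}f'(x_i)$ and $M=W-\Lambda^{-1}$, and $\|\Lambda^{-1}\|=N^{o(1)}$. Use an orthonormal basis starting with $\mathbf r=f(\mathbf x)/|f(\mathbf x)|$. The first column $M\mathbf r=(\mathbf x-\Lambda^{-1}f(\mathbf x))/|f(\mathbf x)|$ has norm at least some $c>0$. Given $\mathbf x$, the other columns are independent Gaussians of covariance $I/N$. By a union bound, w.h.p. each of these is at distance at least $N^{-2}$ from the span of all the remaining columns. For a unit vector $v=v_1\mathbf r+v'$ with $v'\perp\mathbf r$, therefore,

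$$|Mv|\ge\max\big(N^{-5/2}|v'|,\ c|v_1|-N^{o(1)}|v'|\big)\ge N^{-3}.$$

This proves tameness. The same column argument shows that the origin is tame w.h.p. when $W$ is Ginibre.

When $\|W\|\le3$, we have $\|F'(\mathbf y)-F'(\mathbf x)\|\le C|\mathbf y-\mathbf x|$. A tame fixed point is thus the only fixed point within distance $N^{-5}$. On the ball of radius $N^{-6}$ around it, $F$ is injective and $\det F'$ varies by a factor $1+O(1/N)$. The image of this ball contains the centered ball of radius $N^{-10}/2\gg\sqrt{NT}$. So the ball contributes $(1+o(1))/|\det F'(\mathbf x)|$ to $Z_T$.

Let $Z'$ be the total weight $\sum1/|\det F'|$ of the tame nonzero fixed points. Let $Z^\circ$ be the weight of the origin if it is tame, and zero otherwise. We have shown that

$$Z_T\ge(1-o(1))(Z'+Z^\circ),\qquad\mathbb EZ'\to z_* .$$

With Eq. (A4), this gives $\mathbb E|Z_T-Z'|\to0$ and $\mathbb EZ^\circ\to0$. The non-tame fixed points with $|\mathbf x|\ge N^{-5}$ have expected weight $o(1)$. W.h.p. the origin is the only fixed point with $|\mathbf x|<N^{-5}$. Hence $Z_0-Z'\to0$ in probability.

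### 3. The partition function stays away from zero

Put $Y_j=(\operatorname{tr}W^j-\mathbb E\operatorname{tr}W^j)/\sqrt j$, with the mean taken for Ginibre $W$. Under that law, any finite set of the $Y_j$ converges to independent standard Gaussians [20].

In the planted model, $W=W'+\mathbf q\mathbf r^\top$ with $\mathbf q=\mathbf x/|f(\mathbf x)|-W'\mathbf r$. We have $\mathbf r^\top\mathbf q\to\mu$. For $l\ge1$ we have $\mathbf r^\top W'^{\,l}\mathbf q\to0$, by orthogonal invariance and $N^{-1}\operatorname{tr}W'^{\,l}\to0$. Expanding the trace shows that planting shifts $Y_j$ by $\mu^j/\sqrt j$ in the limit.

Let $(L,Y)$ be a subsequential limit in law of $(Z_T/z_*,(Y_j)_j)$ for Ginibre $W$. By uniform integrability and the two preceding subsections, tilting by $L$ produces exactly these shifts. Therefore

$$\mathbb E[L\mid Y]=\exp\sum_{j\ge1}\Big(\frac{\mu^jY_j}{\sqrt j}-\frac{\mu^{2j}}{2j}\Big).$$

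The second moment of the right side is $1/(1-\mu^2)$, which is at least $\mathbb EL^2$ by Eq. (A4). Thus $L=\mathbb E[L\mid Y]>0$, and $1/Z_0$ is tight.

If a property fails with planted probability $o(1)$, the tame nonzero fixed points that violate it have expected weight $o(1)$. Their $p$-measure therefore tends to zero in probability.

Finally, consider tame pairs whose value of $\|\mathbf x-\mathbf x'\|_N^2$ is bounded away from $2$. The products of their $N^{-6}$-balls consist of irregular $X$. By Eq. (A1) with $n=2$, these pairs also have expected weight $o(1)$. ∎

## Appendix B: Proof of Proposition 2

### 1. The couplings at infinite size

This step is a version of the Gaussian conditioning technique [21].

Let $\Omega$ carry independent standard Gaussians $G_l,G'_l$ for $l\ge1$, and infinitely many further ones called *seeds*. One of the seeds is $x$. Choose an orthonormal basis $(e_l)$ of $L^2(\Omega)$ such that $e_l$ depends only on the seeds and on $(G_j,G'_j)_{j<l}$. A suitable ordering of the Hermite basis does this. Define isometries and an operator by

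$$V_1e_l=G_l,\qquad V_2e_l=G_l',\qquad\mathsf W=V_1+V_2^* .$$

Take $N$ independent copies of $\Omega$, and let $[h]\in\mathbb R^N$ list the values of a random variable $h$. We claim that, given finitely many $h\in L^2(\Omega)$ and $\eta>0$, one can construct a Ginibre matrix $W'$, independent of the seeds, such that w.h.p.

$$\|W'[h]-[\mathsf Wh]\|_N\le\eta\quad\text{for each of them.}\tag{B1}$$

Fix $n$. Let $\hat e_1,\dots,\hat e_n$ be the Gram–Schmidt orthonormalization of $[e_1],\dots,[e_n]$, and let $\Pi_l$ project on the orthogonal complement of the first $l$ of them. With an independent Ginibre matrix $\tilde W$, set

$$W'=\frac1{\sqrt N}\sum_{l\le n}\Big(\Pi_{l-1}[G_l]\,\hat e_l^\top+\hat e_l\,[G'_l]^\top\Pi_l\Big)+\Pi_n\tilde W\Pi_n .$$

Condition on the seeds and on $[G_j],[G_j']$ for $j<l$, which determines $\hat e_1,\dots,\hat e_l$. By backward induction on $l$, the terms from $l$ onward, including the last one, sum to a matrix distributed as $\Pi_{l-1}\tilde W\Pi_{l-1}$. The case $l=1$ shows that $W'$ is Ginibre and independent of the seeds.

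For $l\le n$, the law of large numbers gives, in the norm $\|\cdot\|_N$,

$$W'[e_l]=[G_l]+\sum_{j<l}\langle G'_j,e_l\rangle[e_j]+o(1)=[\mathsf We_l]+o(1).$$

Both operators are bounded, so Eq. (B1) follows by taking $n$ large.

### 2. Causal contractions

Add to $\mathcal F_0$ an independent uniform variable $U$, realized as a function of a Gaussian. Divide $[0,1]$ into $n$ equal cells. Call a linear map $R:L^2[0,1]\to L^2(\mathcal F_1)$ *causal* if, for each $i$, it sends functions supported in $[0,i/n]$ into $L^2(\mathcal F_{(i-1)/n})$.

Suppose $v$ dominates a function $h$ of $(x,B)$. Let $v_i$ be the restriction of $v$ to cell $i$, and put $\eta=\max_i\|v_i\|$. We claim that some causal contraction satisfies $\|Rv-h\|\le\eta$. This is an elementary form of interpolation in nest algebras [22].

Put $h^{(0)}=h_0$ and $h^{(j)}=h_{j/n}-h_{(j-1)/n}$. Domination gives

$$\sum_{j\ge l}\|h^{(j)}\|^2\le\sum_{i>l}\|v_i\|^2+\eta^2\qquad(l\ge0).$$

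Regard $\|h^{(j)}\|^2$ as a mass at $j$, and discard the last $\eta^2$ of the total mass. Filling from right to left, we can send the remaining mass at each $j$ to cells $i>j$, with cell $i$ receiving at most $\|v_i\|^2$. For each $j$, choose disjoint intervals $I_{ji}\subset[0,1]$ whose lengths are the fractions sent. Define

$$Rv_i=\sum_{j<i}h^{(j)}\,1\{U\in I_{ji}\},$$

and let $R$ vanish on the orthogonal complement of the $v_i$. All the summands are mutually orthogonal, which proves the claim.

Now take a path of admissible designs and $\eta>0$. The functions $a$ and $b$ range over compact subsets of $L^2[0,1]$, so a single $n$ works along the whole path. Causal contractions form a convex set. Interpolating linearly over a fine partition of the path, we obtain norm-continuous causal contractions $R_1,R_2$ with

$$\|R_1a-\rho\|\le\eta,\qquad\|R_2b-u\|\le\eta .$$

### 3. Realizing a design

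We construct a copy of $(x,U,B)$ on $\Omega$, and write $\iota h$ for a functional $h$ evaluated on this copy. Use seeds for $x$ and $U$. Let $K_1,K_2$ be isometries from $L^2[0,1]$ into the closed linear spans of two disjoint sets of further seeds. Define, cell by cell,

$$\iota B^j(v)=V_j\,\iota R_jv+K_j(I-R_j^*R_j)^{1/2}v,\qquad j=1,2.\tag{B2}$$

Suppose $\iota$ is defined and preserves laws up to time $(i-1)/n$. By causality, the right side is then defined for $v$ supported in $[0,i/n]$. It lies in the Gaussian linear space of $\Omega$ and has covariance $\langle v,v'\rangle$. The two families $j=1,2$ are orthogonal to each other and to the seeds used for $x$ and $U$. Thus $\iota$ preserves laws up to time $i/n$.

The same induction shows that $\iota h$ is $L^2$-continuous along the path. Indeed, at each step this is clear for Lipschitz cylinder functions $h$, and it extends to all $h$ because $\iota$ is an isometry.

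Since $\|a\|=\|\rho\|$, we have $\|(I-R_1^*R_1)^{1/2}a\|^2=\|a\|^2-\|R_1a\|^2=O(\eta)$. Equation (B2) then gives

$$V_1\iota\rho=\iota B^1(a)+O(\sqrt\eta).$$

For any $h\in L^2(\Omega)$, the conditional expectation of the Gaussian variable $V_2h$ given the copy is $\iota B^2(v)$, where $\langle v,v'\rangle=\langle h,\iota R_2v'\rangle$ for all $v'$. Hence $\langle V_2h,\iota\rho\rangle=\langle v,b\rangle=\langle h,\iota R_2b\rangle$. This says that

$$V_2^*\iota\rho=\iota R_2b=\iota u+O(\eta).$$

Adding the two identities gives, uniformly along the path,

$$\mathsf W\iota\rho=\iota y-\vartheta x+O(\sqrt\eta).\tag{B3}$$

### 4. The path at finite size

Choose finitely many designs along the path, including both ends, such that consecutive values of $\iota y$ are within $\eta$ in $L^2$. Apply Eq. (B1) to the corresponding variables $\iota\rho$. Build the planted pair from this $W'$ and from $\mathbf G=[x]$, so that $\|\mathbf x-[x]\|_N\to0$.

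Since $\rho$ is orthogonal to $f(x)$, Eqs. (1), (B1) and (B3) give, w.h.p.,

$$Wf([\iota y])=\vartheta\mathbf x+W'[\iota\rho]+o(1)=[\iota y]+O(\sqrt\eta)$$

in the norm $\|\cdot\|_N$. As $F$ is Lipschitz, the polygon through the points $[\iota y]$ lies in $\mathcal S_\varepsilon$ when $\eta$ is small. The statement about its ends is the law of large numbers. ∎

## Appendix C: Proof of Lemma 2

**(i)** In $\nu_{\xi,\sigma^2}$, substitute $z=z_0+\sigma v$ and $\xi=\gamma(z_0)+\sigma\zeta$. The density of $v$ is proportional to

$$|\gamma'(z_0+\sigma v)|\;e^{-|\gamma_\sigma(v)-\zeta|^2/2},\qquad\gamma_\sigma(v)=v\int_0^1\gamma'(z_0+r\sigma v)\,dr .$$

This expression makes sense for all real $\sigma$ and $\sqrt\lambda$. It lies between $e^{-C(v^2+|\zeta|^2)}$ and $Ce^{-(v-\zeta_1)^2/2}$, so all moments of $v$ grow at most polynomially in $\zeta$. All derivatives of $f$ in $(z,\Delta)$ also grow at most polynomially, including at $\Delta=0$. We may therefore differentiate under the integrals any number of times.

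We use this representation twice. To generate $y$, take $\sigma=\sqrt S$, $z_0=x$ and $\zeta=(\theta-1)\gamma(x)/\sqrt S$. On families with $\theta=0$, take $z_0=0$ and $\zeta=0$ instead. To generate $A=\operatorname{Cov}\gamma_\sigma(v)$, take

$$\sigma=\sqrt S\sqrt\tau,\qquad z_0=y,\qquad\zeta=\sqrt\tau\,\frac{\Xi_0-\gamma(y)}{\sqrt S}+\sqrt{1-\tau}\,\mathsf G,$$

where $\mathsf G$ is an independent standard planar Gaussian. The factor $1/\lambda$ in $P$ cancels against explicit factors of $\sqrt\lambda$ in $A_{12}$ and $A_{22}$.

The listed quantities are thus smooth in $\sqrt S$, $\sqrt\tau$, $\sqrt{1-\tau}$ and $\sqrt\lambda$. They are even in each of the first three, by changing the signs of the integration variables. They are even in the last, by reflecting the plane. A smooth even function is a smooth function of the square [23], which proves (i).

**(ii)** At $\sigma=0$, the matrix $A$ is the projection on the tangent at $\gamma(y)$. This gives the formula for $P(0)$. It also shows that $D$, $\Gamma$ and $P(\tau)-P(0)$ vanish when $S\tau=0$. By Eq. (2),

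$$S\tau(1+D)=\mathbb E|\gamma(y)-m_t|^2=S\int_0^\tau\mathbb E\operatorname{tr}A^2 .$$

Differentiating gives $\Gamma=D-\tau\,\partial_\tau D+D^2$, which is divisible by $\tau^2$.

**(iii)** When the curve is the axis, the conditioning affects only the transverse coordinate, which becomes a bridge from $0$ to $0$. This gives the limit law of $\Xi_t$.

For small $\kappa$ and $\xi=(\omega,n)$, the axial coordinate under $\nu_{\xi,s}$ has law $\mathcal N(\omega,s)$ tilted by $1+\kappa nH/s+o(\kappa)$. Gaussian integration by parts gives Eq. (4). Under $\mathcal N(\omega,s)$, the part of $H$ orthogonal to affine functions has variance $s^2H''(\omega)^2/2+s^3H'''^{\,2}/6$. Hence

$$\det A=\kappa^2\Big(\tfrac12sH''(\omega)^2+\tfrac16s^2H'''^{\,2}\Big)+o(\kappa^2),$$

$$\operatorname{Var}(\operatorname{tr}A)=\kappa^2s(1-\tau)\,\mathbb EH''(\omega)^2+o(\kappa^2).$$

The moment bounds in (i) justify taking expectations. Substituting into $\Gamma=2\,\mathbb E\det A-\operatorname{Var}(\operatorname{tr}A)$ gives Eq. (5). ∎
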